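# Inverse Theorems for Time-Frequency Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdeljawad and Cordero showed that shallow networks with windowed units approximate functions in weighted modulation spaces at the rate $N^{-1/2}$ in Sobolev norms. We prove a converse for Gaussian spatial windows. The weights are unrestricted, and each unit may have its own activation of at most exponential growth. If $f$ can be approximated at the rate $N^{-1/2}$ in $H^n(\Omega)$, then $f$ belongs locally to the Feichtinger algebra $M^1_{1\otimes v_s}$, or equivalently to the spectral Barron space of order $s$, for every $s<n-\frac12$. This threshold is sharp and does not depend on the dimension. We obtain sharp analogues for every algebraic rate, and on $\mathbf R^d$.

We also determine how much the window can gain over plain networks with freely chosen activations. For targets with slightly more than $H^n$ regularity, a windowed rate $N^{-\alpha}$ implies the plain rate $N^{-\alpha/2+\varepsilon}$ on interior subdomains. For $d\ge3$, an explicit function shows that the factor two is optimal. For $d=2$, the plain rate improves to $N^{-\alpha+\varepsilon}$.

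## 1 Introduction

Barron's theorem [2] says that a moment condition on the Fourier transform lets shallow networks with $N$ neurons reach the error $O(N^{-1/2})$ in any dimension. Such bounds are now known for many activations and for the Sobolev norms used in PDE solvers [20]. Parhi and Unser [19] and Abdeljawad and Cordero [1] carried the theory to phase space. The units in [1] have the form

$$x\mapsto g(\eta\cdot x+b)\,\phi(x-y),\qquad g=\sigma\,\varphi(\cdot-t),\tag{1.1}$$

where $\sigma$ is an activation and $\varphi,\phi$ are windows. By [1, Corollary 21], sums of $N$ such units approximate every $f\in M^1_{1\otimes v_{n+1}}$ at the rate $N^{-1/2}$ in $H^n(\Omega)$. The experiments in [1], which use Gaussian windows, also favor these networks over plain ReLU networks.

These results leave three questions open.

1. Is membership in a modulation space merely sufficient for the rate, or is it forced by the rate?
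2. What does a rate on all of $\mathbf R^d$ imply about decay in phase space?
3. Does the window achieve anything that a better activation in a plain network could not?

The first two questions ask for an inverse theorem. The difficulty is cancellation. Nearly parallel units with very large coefficients can produce frequencies that are almost absent from each unit. Inverse estimates can fail even for exponentially localized frames [9].

Earlier inverse theorems for networks restrict the model. E, Ma and Wu [6] assume a uniform bound on the path norm. Liu, Mao and Xu [16] and Li, Shi and Zhou [15] impose geometric conditions on prescribed hidden parameters. Gribonval, Kutyniok, Nielsen and Voigtlaender [8] obtain Besov regularity for piecewise polynomial activations in dimension one. For arbitrary ridge functions, lower bounds are known on Sobolev balls [17] and on classes of radial functions [13]. To our knowledge, no previous result derives Barron or modulation regularity from an approximation rate when both activations and weights are free.

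### 1.1 Main Contributions

Throughout, $d\ge2$, $n\in\mathbf Z_+$, the set $\Omega\subset\mathbf R^d$ is bounded, open and nonempty, and $\phi$ is a Gaussian. We write $\mathcal W_N$ and $\mathcal R_N$ for the windowed and plain networks with $N$ units and free activations (Definition 1). The class $\mathcal W_N$ contains every sum of $N$ units (1.1) with this window. We fix $\alpha>0$ and define $q$ by

$$\frac1q=\alpha+\frac12 .$$

**1. A Local Inverse Theorem.** If $\operatorname{dist}_{H^n(\Omega)}(f,\mathcal W_N)=O(N^{-\alpha})$, then $f$ is locally in $\mathscr FL^q_s$ for every $s<n-\alpha$ (Theorem 8). For the networks of [1] with Gaussian $\phi$, we thus have

$$f\in M^1_{1\otimes v_{n+1}}\ \Longrightarrow\ \text{rate }N^{-1/2}\text{ in }H^n(\Omega)\ \Longrightarrow\ f\in M^1_{1\otimes v_s}\text{ locally, for all }s<n-\tfrac12 .$$

Membership in $H^n$ alone gives only $s<n-d/2$. So the hypothesis of [1] is locally necessary, up to a number of derivatives that does not grow with $d$. The endpoint $s=n-\alpha$ fails for every activation allowed in [1] (Proposition 10).

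**2. A Global Inverse Theorem.** The rate $N^{-\alpha}$ in $H^n(\mathbf R^d)$ by $\mathcal W_N$ forces $f\in M^q_{v_{s_1}\otimes v_{s_2}}$ if and only if $s_1<-\alpha$ and $s_2<n-\alpha$ (Theorem 12). These are the conditions for the corresponding embedding of the one-dimensional space $H^n(\mathbf R)$.

**3. The Exact Gain from Windowing.** Suppose that $f\in H^{n+\gamma}_{\rm loc}(\Omega)$ for some $\gamma>0$ and that $f$ has windowed rate $N^{-\alpha}$. On interior subdomains, $\mathcal R_N$ then achieves every exponent below $\alpha/2$, and every exponent below $\alpha$ if $d=2$ (Theorem 17). For $d\ge3$ and every activation allowed in [1], we give a function with windowed error $O(N^{-\alpha})$ whose distance from $\mathcal R_N$ is at least $cN^{-\alpha/2}$ (Theorem 18).

The local results come from short filters that annihilate a network. Since the annihilation is exact, the size of the coefficients plays no role. We show that such filters can be chosen to pass any given frequency in $B_R$, apart from a set of volume $O(NR)$.

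Several ingredients have classical origins. Annihilating operators for ridge functions, and limits of ridge sums, appear in [5]. Counting derivatives is the method of Nisan and Wigderson [18], and converting dimension into phase-space volume goes back to Landau [14]. The tensor construction in Lemma 7 adapts Hankel forms on Fock space [12] and the beam-splitter argument of [21].

### 1.2 Organization of Paper

Section 2 fixes the spaces and the network classes. Section 3 contains the localization estimates, and Section 4 derives the inverse theorems. Section 5 compares windowed and plain networks. Appendix A proves an auxiliary approximation lemma.

## 2 Preliminaries

**Notations.** We set $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$ and $v_s(\xi)=(1+|\xi|^2)^{s/2}$. The closed ball of radius $R$ about the origin is $B_R$, and $\|\nu\|$ is the total variation of a measure. We write $x=(x_1,x')$. Constants may depend on the dimension, the exponents, the domains and fixed functions. They never depend on $N$ or on the parameters of a network. Hölder's inequality is used in the form

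$$\|F\|_{L^q(S)}\le|S|^\alpha\|F\|_{L^2(S)}.\tag{2.1}$$

### 2.1 Function Spaces

Let $\phi(x)=2^{d/4}e^{-\pi|x|^2}$. Other Gaussian widths reduce to this one by a dilation. For $z=(x,\xi)$, put $\phi_z=M_\xi T_x\phi=e^{2\pi i\xi\cdot(\cdot)}\phi(\cdot-x)$. The short-time Fourier transform is $Vf(z)=(f,\phi_z)$. For a weight $m=v_{t_1}\otimes v_{t_2}$, the modulation and Fourier–Lebesgue quasi-norms are

$$\|f\|_{M^p_m}=\|m\,Vf\|_{L^p(\mathbf R^{2d})},\qquad\|f\|_{\mathscr FL^p_s}=\|v_s\hat f\|_{L^p(\mathbf R^d)}.$$

The spectral Barron space of order $s$ is $\mathscr FL^1_s$. We use the following standard facts [3, 7, 10].

- **(F1)** $V:L^2(\mathbf R^d)\to L^2(\mathbf R^{2d})$ is an isometry, and $|V\phi(z)|=e^{-\pi|z|^2/2}$.
- **(F2)** $M^2_{1\otimes v_t}=H^t$ and $M^2_{v_t\otimes1}=L^2_{v_t}$. The adjoint $V^*:L^2_m\to M^2_m$ is bounded.
- **(F3)** For a Schwartz window and a rectangular lattice, Gabor synthesis $\ell^2_m\to M^2_m$ is bounded. So is Gabor analysis $M^p_m\to\ell^p_m$, for every $p>0$.
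- **(F4)** A compactly supported distribution lies in $\mathscr FL^1_s$ if and only if it lies in $M^1_{1\otimes v_s}$.

### 2.2 Networks and Approximation Classes

A *profile* is a function $G:\mathbf R\to\mathbf C$ with $e^{-c|\cdot|}G\in L^2(\mathbf R)$ for some $c>0$. On a bounded domain, the growth condition is no restriction.

**Definition 1.** With arbitrary profiles $G_j$, unit vectors $\theta_j$ and centers $y_j\in\mathbf R^d$, let

$$\mathcal W_N=\Big\{\sum_{j=1}^NG_j(\theta_j\cdot x)\,\phi(x-y_j)\Big\},\qquad\mathcal R_N=\Big\{\sum_{j=1}^NG_j(\theta_j\cdot x)\Big\}.$$

For a normed function space $X$, the class $\mathcal A^\alpha(X)$ consists of those $f\in X$ for which

$$\|f\|_{\mathcal A^\alpha(X)}=\|f\|_X+\sup_{N\ge1}N^\alpha\operatorname{dist}_X(f,\mathcal W_N)<\infty .$$

Distances are taken over the networks that belong to $X$.

We call $g$ *admissible* if $0\ne g\in H^n(\mathbf R)\cap L^1(\mathbf R)$. The hypotheses of [1, Theorem 19] make $g$ in (1.1) admissible. The ReLU times a Gaussian is also admissible when $n\le1$. The set $\Sigma_N(\mathbb D_g)$ of linear combinations of $N$ units (1.1) is contained in $\mathcal W_N$.

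A *configuration of size $N$* is a list $\Theta=(\theta_j,w_j)_{j\le N}$ with $|\theta_j|=1$ and $w_j\in\mathbf R^d$. It defines the translation-invariant linear space

$$\mathcal U_\Theta=\Big\{\sum_{j=1}^NG_j(\theta_j\cdot x)\,e^{w_j\cdot x}:\ G_j\text{ profiles}\Big\}.$$

Since $\phi(x-y)=e^{-\pi|y|^2}e^{2\pi y\cdot x}\phi(x)$, the class $\mathcal W_N$ is the union of the spaces $\phi\,\mathcal U_\Theta$. The class $\mathcal R_N$ is the union of the spaces $\mathcal U_\Theta$ with all $w_j=0$. For an invertible real matrix $A$, we have $\{u\circ A:u\in\mathcal U_\Theta\}=\mathcal U_{\Theta^A}$ for a configuration $\Theta^A$ of the same size.

We pass from networks to general functions by Bernstein's telescoping argument, cf. [4, Chapter 7].

**Lemma 2.** Let $|S|<\infty$ and $K\ge1$. Let $T:X\to L^2(S)$ be linear with norm at most $C_1$. Suppose that $\|Th\|_{L^q(S)}\le C_1(NK)^\alpha\|h\|_X$ for all $N$ and all $h\in\mathcal W_N\cap X$. Then

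$$\|Tf\|_{L^q(S)}\le C_\alpha C_1K^\alpha\log^{\alpha+1}(2+|S|)\,\|f\|_{\mathcal A^\alpha(X)}.$$

*Proof.* Let $\|f\|_{\mathcal A^\alpha(X)}=1$. Put $h_{-1}=0$, and for $j\ge0$ choose $h_j\in\mathcal W_{2^j}$ with $\|f-h_j\|_X\le2^{1-j\alpha}$. Since $h_j-h_{j-1}\in\mathcal W_{2^{j+1}}$, we have $\|T(h_j-h_{j-1})\|_q\le C_\alpha C_1K^\alpha$. For $J=\lceil\log_2(2+|S|)\rceil$, (2.1) gives $\|T(f-h_J)\|_q\le2C_1$. Add these $J+2$ terms, using that $\|\cdot\|_q^{\min(1,q)}$ is subadditive and $\max(1,1/q)\le\alpha+1$. ∎

## 3 Localization Results for Windowed Networks

### 3.1 Localization in Frequency

A compactly supported complex measure $\nu$ *annihilates* $\Theta$ if $\nu*u=0$ for all $u\in\mathcal U_\Theta$.

**Definition 3.** For $\delta>0$, let

$$\Gamma_\delta(\xi)=\sup\{|\hat\nu(\xi)|:\ \nu\text{ annihilates }\Theta,\ \operatorname{supp}\nu\subset B_\delta,\ \|\nu\|\le1\}.$$

The *exceptional set* is $E_\delta=E_\delta(\Theta)=\{\xi:\Gamma_\delta(\xi)\le1/2\}$.

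The function $\Gamma_\delta$ is $2\pi\delta$-Lipschitz, so $E_\delta$ is closed. The set $E_\delta$ grows as $\delta$ decreases. A measure $\nu$ annihilates $\Theta^A$ exactly when its push-forward $A_*\nu$ annihilates $\Theta$, and $\widehat{A_*\nu}(\xi)=\hat\nu(A^T\xi)$. In particular,

$$E_{t\delta}(\Theta)=t^{-1}E_\delta(\Theta^{tI}),\qquad t>0.\tag{3.1}$$

**Proposition 4 (Size of the Exceptional Set).** Let $\Theta$ have size $N$, and let $R\ge1$. Then $E_1\cap B_R$ can be covered by at most $C_dNR$ unit balls. Consequently,

$$|E_\delta\cap B_R|\le C_d\,NR\,\delta^{-d},\qquad0<\delta\le1.\tag{3.2}$$

*Proof.* Lemma 20 in the appendix provides a smooth probability density $\psi$ and smooth functions $\kappa_L$, all supported in $B_1$, with the following property. The spaces $W_L=\{p(\partial)\kappa_L:\deg p<L\}$ satisfy

$$\varepsilon_L:=\sup_{|\xi|\le L}\operatorname{dist}_{L^2}(M_\xi\psi,W_L)\longrightarrow0 .$$

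Put $\varepsilon=(20|B_1|^{1/2})^{-1}$. Choose an integer $L$ with $R+1\le L\le C_dR$ and $\varepsilon_L\le\varepsilon$.

In the sense of distributions,

$$p(\partial)\big[G(\theta\cdot x)e^{w\cdot x}\big]=e^{w\cdot x}\,\big[p(w+\theta\tfrac{d}{ds})G\big](\theta\cdot x).$$

Hence $p(\partial)\kappa_L$ annihilates $\Theta$ whenever all the polynomials $s\mapsto p(w_j+s\theta_j)$ vanish identically. This imposes at most $NL$ linear conditions on $p$. So the subspace $W^0\subset W_L$ of annihilating functions has codimension at most $NL$.

Let $Q$ be the orthogonal projection onto $W_L\ominus W^0$, and let $(e_i)$ be an orthonormal basis of its range. By Plancherel's theorem,

$$\int\|QM_\xi\psi\|_2^2\,d\xi=\sum_i\|\psi e_i\|_2^2\le NL\|\psi\|_\infty^2.\tag{3.3}$$

Suppose that $|\xi|\le L$ and $\|QM_\xi\psi\|_2\le\varepsilon$. The projection $\nu$ of $M_\xi\psi$ onto $W^0$ is within $2\varepsilon$ of $M_\xi\psi$ in $L^2$, and hence within $1/10$ in $L^1$. Thus $|\hat\nu(\xi)|\ge9/10$ and $\|\nu\|_1\le11/10$, which gives $\Gamma_1(\xi)>3/4$. By (3.3) and Chebyshev's inequality,

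$$|\{\xi\in B_L:\Gamma_1(\xi)\le3/4\}|\le C_dNR .$$

Since $\Gamma_1$ is $2\pi$-Lipschitz, this set contains the ball of radius $1/(8\pi)$ about each point of $E_1\cap B_R$. A maximal $1$-separated subset of $E_1\cap B_R$ therefore has at most $C_dNR$ points. This proves the covering statement, and (3.2) follows from (3.1). ∎

**Proposition 5 (Decay off the Exceptional Set).** Let $\chi,\chi_1\in C_c^\infty(\Omega)$ with $\chi_1=1$ near $\operatorname{supp}\chi$, and let $k,\ell\in\mathbf N$. For every $\Theta$, every $u\in\mathcal U_\Theta$ and $0<\delta\le1$,

$$|\widehat{\chi u}(\xi)|\le C\delta^k\,\big(v_{-\ell}*|\widehat{\chi_1u}|\big)(\xi),\qquad\xi\notin E_\delta.\tag{3.4}$$

If also $u\in H^n(\Omega)$, then

$$\|v_n\widehat{\chi u}\|_{L^2(\mathbf R^d\setminus E_\delta)}\le C\delta^k\|u\|_{H^n(\Omega)}.\tag{3.5}$$

*Proof.* Let $\chi_1=1$ on $\operatorname{supp}\chi+B_{r_0}$. If $k\delta>r_0$, then (3.4) follows from $\widehat{\chi u}=\hat\chi*\widehat{\chi_1u}$.

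Otherwise, fix $\xi\notin E_\delta$. There is an annihilating measure $\nu$ on $B_\delta$ with $\hat\nu(\xi)=1$ and $\|\nu\|\le2$. For $a\in C_c^\infty(\mathbf R^d)$, define

$$Ta(x)=\int\big(a(x)-a(x+y)\big)e^{-2\pi i\xi\cdot y}\,d\nu(y).$$

By Fubini's theorem,

$$\widehat{(Ta)u}(\xi)=\hat\nu(\xi)\,\widehat{au}(\xi)-\widehat{a\,(\nu*u)}(\xi)=\widehat{au}(\xi).$$

The operator $T$ enlarges supports by at most $\delta$, and $\|Ta\|_{C^j}\le C\delta\|a\|_{C^{j+1}}$ for every $j$. So $a=T^k\chi$ is supported where $\chi_1=1$, and $|\hat a|\le C\delta^kv_{-\ell}$ uniformly in $\xi$ and $\nu$. Since $\widehat{\chi u}(\xi)=(\hat a*\widehat{\chi_1u})(\xi)$, we obtain (3.4).

For (3.5), take $\ell=n+d+1$, and use $v_n(\xi)\le Cv_n(\xi-\zeta)v_n(\zeta)$ and Young's inequality. ∎

### 3.2 Localization in Phase Space

Let $P_\Theta$ be the orthogonal projection of $L^2(\mathbf R^d)$ onto the closure of $\phi\,\mathcal U_\Theta$. Put $\rho_\Theta(z)=\|P_\Theta\phi_z\|_2^2\in[0,1]$.

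**Lemma 6.** Let $\Theta$ have size $N$, and let $S=B_{R_1}\times B_{R_2}$ with $R_1,R_2\ge1$. Then

$$\int_S\rho_\Theta(z)\,dz\le C_d\,NR_1R_2 .$$

*Proof.* Put $P=P_\Theta$, $a=R_2/R_1$ and $L=R_1R_2$. The oscillator

$$H=\pi a|x|^2-\frac1{4\pi a}\Delta-\frac d2$$

has eigenvalues $0,1,2,\dots$. Its spectral projection $\Pi_\lambda$ for $[0,\lambda]$ has range $\{p\,e^{-\pi a|x|^2}:\deg p\le\lambda\}$. Such a function is orthogonal to $\phi\,\mathcal U_\Theta$ if, for each $j$, the function

$$s\mapsto\int_{\theta_j^\perp}p(s\theta_j+y)\,e^{-\pi(1+a)|y|^2+w_j\cdot y}\,dy$$

vanishes. This function is a polynomial of degree at most $\lambda$ that depends linearly on $p$. Hence the contraction $P\Pi_\lambda$ has rank at most $N(\lambda+1)$, and

$$\|P(H+L)^{-1}\|_{\rm HS}^2=\int_0^\infty\frac{2\,\|P\Pi_\lambda\|_{\rm HS}^2}{(\lambda+L)^3}\,d\lambda\le\frac{2N}L .$$

For $F\in L^2(S)$, (F2) gives $\|v_2V^*F\|_2\le CR_1^2\|F\|_2$ and $\|V^*F\|_{H^2}\le CR_2^2\|F\|_2$. So $(H+L)V^*\mathbf 1_S$ has operator norm at most $CL$. Therefore

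$$\int_S\rho_\Theta=\|PV^*\mathbf 1_S\|_{\rm HS}^2\le\frac{2N}L\,(CL)^2.\qquad∎$$

**Lemma 7.** Let $h\in\phi\,\mathcal U_\Theta$, let $k\ge2$ be an integer, and put $\Theta'=\Theta^{I/\sqrt k}$. Then

$$|Vh(z)|^2\le2^d\,\rho_{\Theta'}(z/\sqrt k)^{k-1}\int_{\mathbf R^{2d}}|Vh(\zeta)|^2e^{-\pi|z-\zeta|^2/(k-1)}\,d\zeta .$$

*Proof.* Write $h=\phi u$. For $t_1,\dots,t_k\in\mathbf R^d$, put

$$F(t_1,\dots,t_k)=u\Big(\frac{t_1+\dots+t_k}{\sqrt k}\Big)\phi(t_1)\cdots\phi(t_k).$$

This is $h\otimes\phi^{\otimes(k-1)}$ composed with an orthogonal change of variables. The Gaussian window is invariant under that change. So (F1) gives

$$\big|(F,\phi_{z_1}\otimes\dots\otimes\phi_{z_k})\big|^2=|Vh(\zeta)|^2\,e^{-\pi(\sum_i|z_i|^2-|\zeta|^2)},\qquad\zeta=\frac{z_1+\dots+z_k}{\sqrt k}.\tag{3.6}$$

By translation invariance, $F$ lies in $\phi\,\mathcal U_{\Theta'}$ as a function of each variable separately. Hence $P=P_{\Theta'}$, acting in any one variable, fixes $F$.

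Let $e=\phi_{z/\sqrt k}$ and $F_1=\int F(t_1,\cdot)\overline{e(t_1)}\,dt_1$. Taking all $z_i=z/\sqrt k$ in (3.6), we get

$$|Vh(z)|=\big|(F,e\otimes(Pe)^{\otimes(k-1)})\big|\le\|Pe\|_2^{k-1}\|F_1\|_2 .$$

By (F1), $\|F_1\|_2^2$ is the integral of (3.6) over $z_2,\dots,z_k$, with $z_1=z/\sqrt k$. Use orthogonal coordinates whose first member is $\omega=(z_2+\dots+z_k)/\sqrt{k-1}$. The Gaussians in the other $k-2$ coordinates integrate to one. A direct computation gives

$$|z_1|^2+|\omega|^2-|\zeta|^2=\frac{|z-\zeta|^2}{k-1},\qquad d\omega=\Big(\frac k{k-1}\Big)^dd\zeta ,$$

and the claim follows. ∎

## 4 Inverse Theorems in Modulation Spaces

We begin with bounded domains.

**Theorem 8 (Local Inverse Theorem).** Let $\alpha>0$, $1/q=\alpha+1/2$, $s<n-\alpha$ and $\chi\in C_c^\infty(\Omega)$. Every $h\in\mathcal W_N\cup\mathcal R_N$ that lies in $H^n(\Omega)$ satisfies

$$\|\chi h\|_{\mathscr FL^q_s}\le CN^\alpha\|h\|_{H^n(\Omega)}.\tag{4.1}$$

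Moreover, every $f\in\mathcal A^\alpha(H^n(\Omega))$ satisfies

$$\|\chi f\|_{\mathscr FL^q_s}\le C\|f\|_{\mathcal A^\alpha(H^n(\Omega))}.\tag{4.2}$$

*Proof.* Let $\Theta$ have size $N$, let $u\in\mathcal U_\Theta\cap H^n(\Omega)$, and let $R\ge1$. By (3.5), $\widehat{\chi u}$ vanishes almost everywhere outside $\bigcup_jE_{2^{-j}}$. Split this union into $E_1$ and the sets $E_{2^{-j-1}}\setminus E_{2^{-j}}$, $j\ge0$. On the part of each piece inside $B_R$, apply (2.1), (3.2) and (3.5) with $k>d\alpha$. This gives

$$\|v_n\widehat{\chi u}\|_{L^q(B_R)}^q\le C\sum_{j\ge0}(NR\,2^{jd})^{\alpha q}\,2^{-jkq}\,\|u\|^q_{H^n(\Omega)}\le C(NR)^{\alpha q}\|u\|^q_{H^n(\Omega)} .$$

For $h=\phi u$, use this with the cutoff $\chi\phi$. Multiplication by $1/\phi$ is bounded on $H^n(\Omega)$. For both classes of networks we obtain

$$\|v_n\widehat{\chi h}\|_{L^q(B_R)}\le C(NR)^\alpha\|h\|_{H^n(\Omega)}.\tag{4.3}$$

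Lemma 2 with $S=B_R$ and $K=R$ now gives

$$\|v_n\widehat{\chi f}\|_{L^q(B_R)}\le CR^\alpha\log^{\alpha+1}(2R)\,\|f\|_{\mathcal A^\alpha(H^n(\Omega))}.\tag{4.4}$$

Finally,

$$\|F\|^q_{\mathscr FL^q_s}\le C\sum_{R=1,2,4,\dots}R^{(s-n)q}\|v_n\hat F\|^q_{L^q(B_R)}.$$

Since $s-n+\alpha<0$, inserting (4.3) and (4.4) proves (4.1) and (4.2). ∎

**Corollary 9 (Feichtinger's Algebra and Barron Spaces).** Let $r\ge2$, and let $f\in W^{n,r}(\Omega)$ satisfy $\operatorname{dist}_{W^{n,r}(\Omega)}(f,\mathcal W_N)=O(N^{-1/2})$. Then

$$\chi f\in\mathscr FL^1_s\cap M^1_{1\otimes v_s}\qquad\text{for all }\chi\in C_c^\infty(\Omega)\text{ and }s<n-\tfrac12.$$

In addition, for $\Omega'\Subset\Omega$ and $h\in(\mathcal W_N\cup\mathcal R_N)\cap H^1(\Omega)$,

$$\|h\|_{L^\infty(\Omega')}\le C\sqrt N\,\|h\|_{H^1(\Omega)}.$$

*Proof.* Use the embedding $W^{n,r}(\Omega)\hookrightarrow H^n(\Omega)$, Theorem 8 with $\alpha=1/2$, and (F4). The last inequality follows from (4.1) with $n=1$ and $s=0$. ∎

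The threshold in Theorem 8 cannot be improved by fixing the activation.

**Proposition 10 (Sharpness).** For every admissible $g$, there are $f\in H^n(\mathbf R^d)$ and $\chi\in C_c^\infty(\Omega)$ such that

$$\operatorname{dist}_{H^n(\mathbf R^d)}(f,\Sigma_N(\mathbb D_g))=O(N^{-\alpha})\qquad\text{and}\qquad\chi f\notin\mathscr FL^q_{n-\alpha}.$$

*Proof.* After a translation, $0\in\Omega$. Take $\chi\ge0$ with $\chi(0)>0$. For $\lambda\ge1$, put $h_\lambda(x)=\lambda^{1/2-n}g(\lambda x_1)\phi(x)$. These functions are bounded in $H^n$ and tend to zero in $L^1$, so they tend to zero weakly in $H^n$.

By dominated convergence, uniformly in $(t,\xi')$,

$$\lambda^{n+1/2}\,\widehat{\chi h_\lambda}(\lambda t,\xi')\longrightarrow\hat g(t)\int(\chi\phi)(0,x')e^{-2\pi i\xi'\cdot x'}dx'.$$

Choose a compact interval $I\not\ni0$ of positive length and a number $c_0>0$ such that the limit has no zero on $I\times\{|\xi'|\le c_0\}$. Let $S_\lambda=\lambda I\times\{|\xi'|\le c_0\}$ and $[F]_\lambda=\|v_n\widehat{\chi F}\|_{L^2(S_\lambda)}$. We have $|S_\lambda|\asymp\lambda$, and $v_1\asymp\lambda$ on $S_\lambda$. For large $\lambda$, it follows that

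$$\|v_{n-\alpha}\widehat{\chi h_\lambda}\|_{L^q(S_\lambda)}\ge c,\qquad\|v_{n-\alpha}\widehat{\chi F}\|_{L^q(S_\lambda)}\le C[F]_\lambda .$$

For fixed $\mu$, the quantities $[h_\mu]_\lambda$, $[h_\lambda]_\mu$ and $|(h_\lambda,h_\mu)_{H^n}|$ tend to zero as $\lambda\to\infty$. Choose large $\lambda_1<\lambda_2<\cdots$ inductively so that the sets $S_{\lambda_l}$ are disjoint and all three quantities are at most $2^{-k-l}$ for $(\mu,\lambda)=(\lambda_k,\lambda_l)$, $k<l$. Put

$$f=\sum_{l\ge1}l^{-1/q}h_{\lambda_l}.$$

The Gram matrix of $(h_{\lambda_l})$ in $H^n$ is bounded on $\ell^2$. So the tail after $N$ terms has norm $O(N^{1/2-1/q})=O(N^{-\alpha})$. On the other hand,

$$\|v_{n-\alpha}\widehat{\chi f}\|_{L^q(S_{\lambda_l})}\ge c\,l^{-1/q}-C2^{-l},$$

and the $q$-th powers of these norms are not summable. ∎

**Remark 11.** Theorem 8 gives lower bounds for individual PDE solutions. Let $0\in\Omega$ and $f(x)=e^{-|x|}$, so that $\hat f\asymp v_{-d-1}$. If $\chi=1$ near $0$, then $(1-\chi)f$ is a Schwartz function. Hence $\chi f\in\mathscr FL^q_s$ requires $s<1+d/2-d\alpha$. A rate $N^{-\alpha}$ in $H^1(\Omega)$ therefore forces $\alpha\le d/(2d-2)$. For the hydrogen ground state, where $d=3$, no choice of activations gives an exponent above $3/4$.

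We now turn to the whole space. By (F2), the case $t_1=0$, $t_2=n$ below concerns approximation in $H^n(\mathbf R^d)$.

**Theorem 12 (Global Inverse Theorem).** Let $\alpha>0$, $1/q=\alpha+1/2$ and $m=v_{t_1}\otimes v_{t_2}$ with $t_1,t_2\in\mathbf R$. Then

$$\mathcal A^\alpha\big(M^2_m(\mathbf R^d)\big)\subset M^q_{v_{s_1}\otimes v_{s_2}}(\mathbf R^d)$$

if and only if $s_1<t_1-\alpha$ and $s_2<t_2-\alpha$. In that case the inclusion is continuous.

*Proof.* Let $S=B_{R_1}\times B_{R_2}$ with $R_1,R_2\ge1$, and let $h\in\mathcal W_N\cap M^2_m$. Apply Lemma 7 with an integer $k\ge2\alpha+1$. Convolution with a Gaussian is bounded on $L^1_{m^2}$, and $\rho_{\Theta'}^{(k-1)/(2\alpha)}\le\rho_{\Theta'}$. Hölder's inequality and Lemma 6 therefore give

$$\|m\,Vh\|_{L^q(S)}\le C\Big(\int_S\rho_{\Theta'}(z/\sqrt k)\,dz\Big)^\alpha\|h\|_{M^2_m}\le C(NR_1R_2)^\alpha\|h\|_{M^2_m}.$$

By Lemma 2,

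$$\|m\,Vf\|_{L^q(S)}\le C(R_1R_2)^\alpha\log^{\alpha+1}(2R_1R_2)\,\|f\|_{\mathcal A^\alpha(M^2_m)}.$$

Multiply by $R_1^{s_1-t_1}R_2^{s_2-t_2}$ and sum the $q$-th powers over dyadic $R_1,R_2$. This proves sufficiency.

For necessity, take $\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbf Z}\psi(\cdot-j)=1$. Take $\tilde\psi\in C_c^\infty(-2,2)$ with $\tilde\psi=1$ on $[-1,1]$. The systems $(M_lT_{4j}\psi)$ and $(M_lT_{4j}\tilde\psi)$, $j,l\in\mathbf Z$, are biorthogonal. For $c\in\ell^2_m(\mathbf Z^2)$, put

$$f(x)=e^{-\pi|x'|^2}\sum_{j,l}c_{jl}\,M_lT_{4j}\psi(x_1).$$

By (F3), the series converges in $M^2_m$. Its partial sums belong to $\mathcal W_1$, so $f\in\mathcal A^\alpha(M^2_m)$.

Suppose the inclusion holds. Gabor analysis with the window $\tilde\psi(x_1)e^{-\pi|x'|^2}$ then shows that $c\in\ell^q_{v_{s_1}\otimes v_{s_2}}$. As $c$ is arbitrary, the converse of Hölder's inequality gives $v_{s_1-t_1}\otimes v_{s_2-t_2}\in\ell^{1/\alpha}(\mathbf Z^2)$. This means $t_i-s_i>\alpha$ for $i=1,2$. ∎

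In particular, if $t_1,t_2>1/2$, the rate $N^{-1/2}$ in $M^2_m$ places $f$ in Feichtinger's algebra $M^1(\mathbf R^d)$, in every dimension.

**Remark 13.** Theorem 8 fails for general Schwartz windows. Let $B\supset\overline\Omega$ be an open ball, and let $(\psi_j)$ be $H^n$-dense in $C_c^\infty(B)$. Replace $\phi$ by $\sum_j\epsilon_j\psi_j(\cdot-x_j)$, with widely separated $x_j$ and sufficiently small $\epsilon_j>0$. Multiples of single translates of this window approximate every $f\in H^n(\mathbf R^d)$ on $\Omega$ to any accuracy.

## 5 Comparison with Plain Networks

### 5.1 The Window at Most Doubles the Exponent

A *radial tube of radius $t$* is a set $\{\xi:\operatorname{dist}(\xi,\mathbf R\omega)\le t\}$ with $|\omega|=1$. We cover the exceptional set by few radial tubes, and then approximate each tube by a small plain network.

**Lemma 14.** Let $\xi\in\mathbf R^d$, and suppose that $D_j=\operatorname{dist}(\xi,\mathbf R\theta_j)>0$ for all $j$. Then $\Theta$ is annihilated by a measure $\nu$ with $\hat\nu(\xi)=\|\nu\|=1$, supported in the ball of radius $\sum_j(2D_j)^{-1}$ about the origin.

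*Proof.* Choose $a_j\perp\theta_j$ with $a_j\cdot\xi=1/2$ and $|a_j|=(2D_j)^{-1}$. Write $[a]$ for the unit mass at $a$, and put

$$\nu_j=\frac{[0]-e^{w_j\cdot a_j}[a_j]}{1+e^{w_j\cdot a_j}}.$$

This measure annihilates every $G(\theta_j\cdot x)e^{w_j\cdot x}$. Since $w_j$ is real, $\hat\nu_j(\xi)=\|\nu_j\|=1$. Take $\nu=\nu_1*\dots*\nu_N$. ∎

**Proposition 15.** Let $\Theta$ have size $N$, and let $R\ge2$ and $0<\delta\le2$. Then $E_\delta\cap B_R$ is covered by at most $C_dN^2\log R$ radial tubes of radius $8/\delta$. If $d=2$, then $CN\log^2R$ tubes suffice.

*Proof.* By (3.1), we may assume $\delta=2$. By Proposition 4, $E_2\cap B_N$ is covered by $CN^2$ unit balls, and hence by as many tubes. It remains to cover $E_2$ by $CN^2$ tubes in each shell $\{r\le|\xi|\le2r\}$ with $r\ge N$.

Let $\omega$ range over a maximal $(N/r)$-separated subset of the unit sphere. Put

$$S_\omega=\Big\{r\le|\xi|\le2r:\ \Big|\frac\xi{|\xi|}-\omega\Big|\le\frac Nr\Big\},\qquad J_\omega=\Big\{j:\ \min_\pm|\theta_j\pm\omega|\le\frac{3N}r\Big\}.$$

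The sectors $S_\omega$ cover the shell, and $\sum_\omega|J_\omega|\le CN$ by a packing argument.

Fix $\omega$ and $\xi\in S_\omega$. For $j\notin J_\omega$, we have $\min_\pm|\theta_j\pm\xi/|\xi||\ge2N/r$, and so $D_j\ge N$. Lemma 14 gives a measure $\nu_0$ on $B_{1/2}$ that annihilates these pairs and satisfies $\hat\nu_0(\xi)=\|\nu_0\|=1$. In particular, $E_2\cap S_\omega$ is empty if $J_\omega$ is empty.

Otherwise, let $\Theta_\omega$ consist of the pairs indexed by $J_\omega$. Let $A$ be the symmetric contraction with $A\omega=(N/r)\omega$ and $A=I$ on $\omega^\perp$. Then $AS_\omega\subset B_{4N}$.

Suppose that $A\xi\notin E_1(\Theta_\omega^A)$. Pushing forward by $A$, we get a measure $\nu_1$ on $B_1$ that annihilates $\Theta_\omega$, with $\|\nu_1\|\le1$ and $|\hat\nu_1(\xi)|>1/2$. The measure $\nu_0*\nu_1$ then shows that $\xi\notin E_2(\Theta)$. Therefore

$$A\big(E_2(\Theta)\cap S_\omega\big)\subset E_1(\Theta_\omega^A)\cap B_{4N}.$$

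By Proposition 4, the right side is covered by $C|J_\omega|N$ unit balls.

Let $\xi,\xi_0\in S_\omega$ have their images in the same ball. Then $\xi-\xi_0=t\omega+y$ with $|t|\le2r/N$ and $|y|\le2$. Since $\operatorname{dist}(\omega,\mathbf R\xi_0)\le N/r$, we get $\operatorname{dist}(\xi,\mathbf R\xi_0)\le4$. Each ball thus requires only one tube. Summing over $\omega$ gives $CN^2$ tubes for the shell.

Now let $d=2$, and consider a shell with any $r\ge1$. Let $\vartheta$ and $\vartheta_j$ be the arguments of $\xi$ and $\theta_j$. By Lemma 14, every $\xi\in E_2$ in the shell satisfies

$$\sum_j\min\Big(1,\frac1{2r|\sin(\vartheta-\vartheta_j)|}\Big)\ge1 .$$

Divide the circle into $\lceil2\pi r\rceil$ equal arcs. For each $j$, the suprema of the $j$-th term over the arcs add up to at most $C\log(2r)$. So at most $CN\log(2r)$ arcs contain such an argument $\vartheta$. The part of the shell over one arc lies in one tube. Summing over dyadic $r\le R$, and adding one tube for $B_1$, completes the proof. ∎

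**Lemma 16.** Let $t,R\ge1$, and let $\hat F\in L^1$ be supported in the intersection of $B_R$ with a radial tube of radius $t$. Then, for some $M\le Ct^{d-1}$,

$$\operatorname{dist}_{H^n(\Omega)}(F,\mathcal R_M)\le Ce^{-t}R^n\|\hat F\|_1 .$$

*Proof.* Let $\Omega\subset B_{D-1}$, and rotate so that the tube is $\{|\xi'|\le t\}$. In the Fourier inversion formula, replace $e^{2\pi i\xi'\cdot x'}$ by its Taylor polynomial of degree less than $K=\lceil(2\pi eD+1)t\rceil$. For complex $x'$ with $|x'|\le D$, the remainder is at most $e^{-K}e^{2\pi eDt}\le e^{-t}$. By Cauchy's estimates, $F$ is within the stated error of a function

$$\sum_{|\beta|<K}(x')^\beta G_\beta(x_1)$$

with smooth $G_\beta$.

Choose $H_\beta$ with $H_\beta^{(|\beta|)}=G_\beta$. Then

$$(x')^\beta G_\beta(x_1)=\partial_a^\beta H_\beta(x_1+a\cdot x')\big|_{a=0}.$$

Replace these derivatives by forward difference quotients of step $\epsilon$, which converge in $C^n(B_D)$ as $\epsilon\to0$. All of them use the same $K^{d-1}$ directions $(1,a)$, with $a\in\epsilon\{0,\dots,K-1\}^{d-1}$. Collecting the terms of each direction and truncating the profiles gives elements of $\mathcal R_{K^{d-1}}$. ∎

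**Theorem 17 (Removing the Window).** Let $f\in\mathcal A^\alpha(H^n(\Omega))\cap H^{n+\gamma}_{\rm loc}(\Omega)$ for some $\gamma>0$, and let $\Omega'\Subset\Omega$ be open. Then

$$\operatorname{dist}_{H^n(\Omega')}(f,\mathcal R_N)=O(N^{-\alpha'})$$

for every $\alpha'<\alpha/2$. If $d=2$, this holds for every $\alpha'<\alpha$.

*Proof.* Fix $\varepsilon>0$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\Omega'$. For large $N$, choose $\Theta$ of size $N$ and $h\in\phi\,\mathcal U_\Theta$ with $\|f-h\|_{H^n(\Omega)}\le CN^{-\alpha}$. Put $R=N^{\alpha/\gamma}$ and $\delta=N^{-\varepsilon}$, and define $F$ by

$$\hat F=\mathbf 1_{E_\delta\cap B_R}\,\widehat{\chi f}.$$

Apply (3.5) with the cutoff $\chi\phi$ and $k\ge\alpha/\varepsilon$. This gives

$$\|\chi f-F\|_{H^n}\le CR^{-\gamma}+C\|f-h\|_{H^n(\Omega)}+C\delta^k\|h\|_{H^n(\Omega)}\le CN^{-\alpha}.$$

By Proposition 15, $\hat F$ splits into at most $CN^2\log N$ disjoint pieces, each supported in a radial tube of radius $8N^\varepsilon$. Also $\|\hat F\|_1\le CR^{d/2}$. Applying Lemma 16 to each piece, we find $M\le CN^{2+\varepsilon(d-1)}\log N$ with

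$$\operatorname{dist}_{H^n(\Omega)}(F,\mathcal R_M)\le Ce^{-8N^\varepsilon}R^{n+d/2}\le CN^{-\alpha}.$$

For $d=2$, we may take $M\le CN^{1+\varepsilon}\log^2N$. The distance is nonincreasing in $M$ and $\varepsilon$ is arbitrary, so the theorem follows. ∎

### 5.2 The Factor Two Is Attained

The next example has its spectrum near cylinders over cubic curves. Real shifts of the window generate these curves with few units. Plain networks need many more, because the cylinders are transversal to the rays through the origin.

**Theorem 18 (Separation).** Let $d\ge3$ and $\alpha>0$. Let $g$ be admissible, and let $\Omega'\subset\Omega$ be open with $0\in\Omega'$. Define

$$f=\sum_{\lambda=4,16,64,\dots}\lambda^{-\alpha}f_\lambda,\qquad f_\lambda(x)=\lambda^{-n}g(\lambda x_1)\,\phi(x)\sum_{\lambda\le|k|<2\lambda}e^{2\pi i(kx_2+k^3x_3/\lambda^2)},$$

where $k$ ranges over integers. Then $f\in H^n(\mathbf R^d)$, and for all $N\ge1$,

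$$\operatorname{dist}_{H^n(\Omega)}(f,\Sigma_N(\mathbb D_g))\le CN^{-\alpha},\qquad\operatorname{dist}_{H^n(\Omega')}(f,\mathcal R_N)\ge cN^{-\alpha/2}.$$

If $g\in H^{n+1}(\mathbf R)$, then also $f\in H^{n+\gamma}(\mathbf R^d)$ for $0<\gamma<\min(1,\alpha)$. Thus the exponent $\alpha/2$ in Theorem 17 is optimal for $d\ge3$.

*Proof.* The exponentials in $f_\lambda$ are orthogonal in $x_2$ on each unit interval, and their frequencies are $O(\lambda)$. Hence

$$\|\partial_2^jf_\lambda\|_{H^n(\mathbf R^d)}\le C_j\lambda^j,\qquad j\ge0.\tag{5.1}$$

In particular, $f\in H^n$. If $g\in H^{n+1}$, the same computation gives $\|f_\lambda\|_{H^{n+1}}\le C\lambda$, and the extra regularity follows by interpolation.

*Step 1: The windowed upper bound.* Let $\Omega\subset B_D$. Consider the entire $C^n(B_D)$-valued function

$$\Psi(t)=\exp\big(2\pi\lambda(tx_2-t^3x_3)\big).$$

The exponentials in $f_\lambda$ are its values at $t=ik/\lambda$, where $|t|\le2$. For real $t$, the function $g(\lambda x_1)\phi\,\Psi(t)$ is a multiple of a unit (1.1).

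Let $\Psi_K$ be the Lagrange interpolant of $\Psi$ at $K$ distinct nodes $t_j\in[-1,1]$. Hermite's remainder formula reads

$$\Psi(t)-\Psi_K(t)=\frac1{2\pi i}\oint_{|\zeta|=10}\ \prod_{j=1}^K\frac{t-t_j}{\zeta-t_j}\ \frac{\Psi(\zeta)}{\zeta-t}\,d\zeta .$$

For $|t|\le2$, its norm is at most $3^{-K}e^{C\lambda}$. The same nodes serve all $k$, so

$$\operatorname{dist}_{H^n(\Omega)}(f_\lambda,\Sigma_K(\mathbb D_g))\le3^{-K}e^{C_1\lambda}.$$

Given $\Lambda\ge4$, use $K=\lceil(C_1+1)\sqrt{\lambda\Lambda}\rceil$ units for each block with $\lambda\le\Lambda$, and discard the other blocks. This takes $O(\Lambda)$ units and leaves an error $O(e^{-\sqrt\Lambda}+\Lambda^{-\alpha})$, as required.

*Step 2: The spectrum of $f$.* Take a nonzero tensor-product cutoff $\chi\in C_c^\infty(\Omega')$ whose factors have nonnegative Fourier transforms. Then $\chi\phi=a(x_1)b(x')$ with $a(0)>0$ and $\hat b>0$. With $p_k=(k,k^3/\lambda^2,0,\dots,0)\in\mathbf R^{d-1}$,

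$$\widehat{\chi f_\lambda}(\xi)=\lambda^{-n-1}\Big(\int g(s)\,a(s/\lambda)\,e^{-2\pi is\xi_1/\lambda}ds\Big)\sum_{\lambda\le|k|<2\lambda}\hat b(\xi'-p_k).$$

The integral equals $a(0)\hat g(\xi_1/\lambda)+o(1)$, uniformly in $\xi_1$. Choose a compact interval $I$ of positive length on which $\hat g\ne0$, and put

$$S_\lambda=\lambda I\times\bigcup_{\lambda\le k<2\lambda}\{|\xi'-p_k|\le\tfrac12\}.$$

Then $|S_\lambda|\asymp\lambda^2$. On $S_\lambda$ we have $|\xi|\asymp\lambda$, and $|\widehat{\chi f_\lambda}|\ge c\lambda^{-n-1}$ for large $\lambda$.

For $\xi\in S_\lambda$, the points $p_k$ of any other block $\mu$ are at distance at least $\max(\lambda,\mu)/2$ from $\xi'$. Since $\hat b$ is a Schwartz function, the other blocks together contribute $O(\lambda^{-j})$ for every $j$. Thus, for $\lambda\ge\lambda_0$,

$$v_n|\widehat{\chi f}|\ge c\lambda^{-\alpha-1}\quad\text{on }S_\lambda.\tag{5.2}$$

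Next, fix $\chi_1\in C_c^\infty(\Omega')$ with $\chi_1=1$ near $\operatorname{supp}\chi$, and an integer $\ell>n+d+\alpha$. We claim that

$$\big\|v_n\big(v_{-\ell}*|\widehat{\chi_1f}|\big)\big\|_{L^2(S_\lambda)}\le C\lambda^{-\alpha}.\tag{5.3}$$

Indeed, (5.1) with $j=0$ and with some $j>\alpha$ gives

$$\|v_n\widehat{\chi_1f}\|_{L^2(|\xi_2|\ge\lambda/2)}\le C\sum_\mu\mu^{-\alpha}\min\big(1,(\mu/\lambda)^j\big)\le C\lambda^{-\alpha}.$$

The region $|\xi_2|<\lambda/2$ is at distance at least $\lambda/4$ from $S_\lambda$, and $\int_{|\zeta|\ge\lambda/4}v_{n-\ell}\le C\lambda^{-\alpha}$. Young's inequality, applied to the two regions separately, proves (5.3).

*Step 3: The exceptional set of a plain network.* Let $\Theta$ have size $N$, with all $w_j=0$. Then $\mathcal U_\Theta$ is dilation invariant. By (3.1), $tE_\delta=E_{\delta/t}\subset E_\delta$ for $0<t\le1$.

The function $\lambda^{-1}(\xi_2^3/\xi_3)^{1/2}$ is homogeneous of degree one and equals $1+O(1/\lambda)$ on $S_\lambda$. Hence there are at least $c\lambda$ values $t\in[\frac12,1]$ for which the sets $tS_\lambda$ are pairwise disjoint. Each set $t(S_\lambda\cap E_\delta)$ lies in $E_\delta\cap B_{C\lambda}$. Comparing volumes with (3.2), we get

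$$|S_\lambda\cap E_\delta|\le CN\delta^{-d},\qquad0<\delta\le1.\tag{5.4}$$

*Step 4: The plain lower bound.* Let $u\in\mathcal U_\Theta\cap H^n(\Omega')$, with $\Theta$ as in Step 3. Suppose that $\lambda\ge\lambda_0$ and $\lambda^2\ge C_2N\delta^{-d}$, where $C_2$ is a large constant. By (5.4), the set $Z=S_\lambda\setminus E_\delta$ has measure at least $|S_\lambda|/2$.

Apply (3.4) to $u$ with exponent $k=1$, and write $u=f+(u-f)$ on its right side. Together with (5.2) and (5.3), this gives

$$c\lambda^{-\alpha}\le\|v_n\widehat{\chi f}\|_{L^2(Z)}\le C\|f-u\|_{H^n(\Omega')}+C\delta\lambda^{-\alpha}.$$

The constants do not depend on $\delta\le1$. Fix $\delta$ small enough to absorb the last term, and take the smallest permitted $\lambda$. Then $\lambda\le C\sqrt N$, and so $\|f-u\|_{H^n(\Omega')}\ge cN^{-\alpha/2}$. ∎

**Remark 19.** These theorems concern best approximation and make no claim about training. The networks in Step 1 may have very large coefficients, as the definition of $\Sigma_N$ in [1] permits. The plain networks in Theorem 17 choose their activations. The case $d=2$ is therefore consistent with the planar experiments in [1], where the plain activation is fixed to be the ReLU.

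## Appendix A. Modulated Bumps and Derivatives of a Single Kernel

The kernel below is a variant of the cutoffs built by repeated convolution in [11, Section 1.3].

**Lemma 20.** There are a smooth probability density $\psi$ and smooth functions $\kappa_L$, $L\ge1$, all supported in $B_1$, such that

$$\sup_{|\xi|\le L}\ \inf_{\deg p<L}\|M_\xi\psi-p(\partial)\kappa_L\|_2\longrightarrow0\qquad(L\to\infty).$$

*Proof.* Let $\omega$ be the convolution square of an even smooth probability density on $B_{1/2}$. Then $0\le\hat\omega\le1$. There is $C_0\ge1$ such that

$$1-\hat\omega(\zeta)\le C_0|\zeta|,\qquad Y(\zeta):=|\zeta|\,\hat\omega(\zeta)\le C_0 .$$

Put $A=16C_0$ and $b(\zeta)=\hat\omega(\zeta/(AL))$, and define

$$\hat\kappa_L=\sum_{j=L}^{2L}\binom{2L}jb^j(1-b)^{2L-j}.$$

This is a polynomial in $b$ of degree at most $2L$ without constant term. Hence $\kappa_L$ is smooth and supported in $B_{2/A}\subset B_1$. By the binomial theorem,

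$$0\le\hat\kappa_L\le\min\big(1,(4b)^L\big),\qquad1-\hat\kappa_L\le\big(4(1-b)\big)^L .$$

In particular, $1-\hat\kappa_L\le2^{-L}$ on $B_{2L}$.

Let $\psi$ be a smooth probability density on $B_a$, where $a=(16\pi eAC_0)^{-1}$. For $|\xi|\le L$, put $F=\widehat{M_\xi\psi}=\hat\psi(\cdot-\xi)$. Then

$$\|(1-\hat\kappa_L)F\|_2\le2^{-L}\|\psi\|_2+\|\hat\psi\|_{L^2(|\zeta|>L)}.\tag{A.1}$$

Let $P$ be the Taylor polynomial of $F$ at the origin of degree $L-1$. Expanding the exponential in the Fourier integral gives $|F(\zeta)-P(\zeta)|\le(2\pi a|\zeta|)^L/L!$. Since $L!\ge(L/e)^L$,

$$\hat\kappa_L(\zeta)\,|F(\zeta)-P(\zeta)|\le\Big(8\pi eaA\;Y\Big(\frac\zeta{AL}\Big)\Big)^L\le2^{-L}\,Y\Big(\frac\zeta{AL}\Big).$$

Therefore

$$\|\hat\kappa_L(F-P)\|_2\le2^{-L}(AL)^{d/2}\|Y\|_2.\tag{A.2}$$

The bounds (A.1) and (A.2) tend to zero uniformly in $\xi$. Finally, $P\hat\kappa_L$ is the Fourier transform of $P(\partial/2\pi i)\kappa_L$, so Plancherel's theorem completes the proof. ∎
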